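\documentclass[amsmath,amssymb]{revtex4}

\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Cohesive Partisans, Tipping Points, and an Earnshaw Theorem for Spatial Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spatial models usually explain party divergence while holding the electorate fixed, although partisans often adopt the positions of their parties. Jones, Sirianni, and Fu suggested that this feedback could create a tipping point beyond which parties and voters run to the extremes. This article adds the feedback to their model. Each vote-maximizing party has a fixed camp of supporters who drift toward its platform. A party's appeal decays as an inverse power of distance, with exponent $P$ for these parties and $R\le P$ for immobile third parties. We prove that parties with narrow camps are attracted to all of their competitors, much like gravitating bodies. An electoral form of Earnshaw's theorem follows. With at most $R+2$ issue dimensions and sufficiently narrow camps, every steady state with well separated parties is unstable, whatever the number of parties, the placement of third parties, or the speed of adjustment. The bound is sharp: in every higher dimension, suitably chosen extremists can hold any number of parties at distinct moderate positions. For the original two-party model with a symmetric electorate, we prove that the dynamics always settle down. For narrow camps we establish the tipping point and give an equation for its limiting location. Abstention and a centrist candidate both raise this threshold, but neither removes it.
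\end{abstract}

\maketitle

\section{Introduction}

Can a system of distinct, moderate parties last when voters follow the parties that compete for them? The spatial theory of elections usually sets this question aside. It fixes a distribution of voters and asks where vote-maximizing parties will stand, and for two parties on a line the classical answer is the median \cite{Hotelling,Downs}. When voters may abstain, parties can instead settle at separate positions, and much is now known about when they do \cite{Yang,BlueSky,Wolf,Liu}. In these models the electorate does not move. Yet partisans often take their opinions from their party \cite{Lenz}, so today's platforms shape the distribution against which tomorrow's are chosen.

Jones, Sirianni, and Fu \cite{JSF} found a setting in which this feedback could be decisive. Their voters choose at random between two strategic candidates, two fixed extremists, and staying home. Numerically, and analytically in a deterministic limit, they showed that a sufficiently divided electorate leads candidates to stand farther out than the peaks of voter opinion. They closed with two suggestions. If voters follow candidates, there may be a tipping point past which both are carried to the extremes. And an ideologically motivated centrist may be able to draw the candidates back. Their model has static voters, so it could not test what happens under feedback.

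Several authors have let voters and parties move together. The closest in spirit are Callander and Carbajal \cite{Callander}, whose voters shift toward the party they voted for, and whose two parties have policy goals of their own and polarize step by step. Cahill and Gottwald \cite{Cahill} prescribe forces among voters and parties, including a repulsion between parties, and give conditions for consensus. B\"orgers, Dragovic, and Kirshtein \cite{CandidateVoter} couple vote-seeking candidates to a changing electorate and find discontinuous outcomes in simulations. Mukherjee \cite{Mukherjee} bounds the dispersion of voters who move toward the winning policy. To our knowledge, no earlier work determines when purely vote-seeking parties can remain apart under feedback, for a general number of parties and issues.

We answer this question for the voting rule of Ref.~\cite{JSF}, when each party has a fixed and ideologically narrow camp of followers. The rule has two exponents, $P$ for major parties and $R\le P$ for third parties. We show that vote maximization generates an attraction between separated parties, whose potential is the voters' own utility function (Theorem~\ref{th:motion}). Earnshaw \cite{Earnshaw} showed that inverse-square forces cannot hold a particle in stable equilibrium, and his argument has a counterpart here. In $d\le R+2$ dimensions, every well separated steady state is unstable, although the same states are stable when voters are frozen. In $d>R+2$ dimensions this conclusion fails (Theorem~\ref{th:earnshaw}). In low dimension, if there is one issue, or two parties, or camps of equal size, then almost all starting positions lead some party to approach a competitor closely (Theorem~\ref{th:collapse}).

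We then return to the two-party model of Ref.~\cite{JSF} with a symmetric electorate. For all parameter values, the dynamics converge from every initial distribution in which the camps have means on the political spectrum (Theorem~\ref{th:converge}). For narrow camps, the suggested tipping point exists, and it separates convergence to the median from capture by the extremists (Theorem~\ref{th:tipping}). A centrist of fixed strength moves the tipping point outward but does not eliminate it.

\section{Methods and Model}

\subsection{Voter Choice Function}

Positions are points of $\mathbb{R}^d$. There are $n\ge2$ major parties with platforms $x=(x_1,\dots,x_n)$. There are also finitely many third parties, possibly none, with fixed positions $z_k$ and strengths $g_k>0$. Throughout we assume $0<R\le P$, as in all the examples of Ref.~\cite{JSF}. We set
\begin{equation}
K(u)=|u|^{-P},\qquad w_T(v)=\sum_k g_k|v-z_k|^{-R},\qquad W_i(v)=w_T(v)+w_A(v)+\sum_{j\ne i}K(v-x_j),
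\end{equation}
where $w_A$ is the utility of abstaining. A voter at $v$ chooses party $i$ with probability
\begin{equation}\label{eq:choice}
p_i(v)=\frac{K(v-x_i)}{K(v-x_i)+W_i(v)} .
\end{equation}

We treat two versions of the model. In the \emph{general model}, $w_A$ is a nonnegative constant. The \emph{original model} is that of Ref.~\cite{JSF}, shifted to the interval $I=[-\frac12,\frac12]$. It has $d=1$, $n=2$, and abstention from indifference:
\begin{equation}
w_T(v)=(\tfrac12-v)^{-R}+(\tfrac12+v)^{-R}+\mu|v|^{-R},\qquad
w_A(v)=Q\big(1-\big||v-x_1|-|v-x_2|\big|\big).
\end{equation}
Here $Q\ge0$, and $\mu\ge0$ is the strength of an optional centrist. Reference~\cite{JSF} has $\mu=0$.

\subsection{Ideological Distribution of Voters}

Party $i$ has a \emph{camp} that makes up a fixed share $\pi_i>0$ of the population, with $\sum_i\pi_i=1$. Members of the camp vote according to \eqref{eq:choice}, but they take their cues from party $i$. Their opinions obey
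\begin{equation}
dv=(x_i-v)\,dt+\sqrt2\,\sigma\,dB_t,
\end{equation}
where $B_t$ is a Brownian motion. Such Ornstein--Uhlenbeck camps also appear in Ref.~\cite{Cahill}. If the camp has a mean $y_i$, then $\dot y_i=x_i-y_i$, and an opinion at time $t$ is distributed as
\begin{equation}\label{eq:ou}
y_i(t)+e^{-t}\big(v(0)-y_i(0)\big)+\sigma\sqrt{1-e^{-2t}}\,Z,
\end{equation}
with $Z$ an independent standard normal vector. Let $\phi_\sigma$ be the density of $\sigma Z$. By \eqref{eq:ou}, the family of electorates
\begin{equation}\label{eq:normal}
f(v)=\sum_j\pi_j\,\phi_\sigma(v-y_j)
\end{equation}
is invariant, attracts all other electorates, and contains every steady state. We assume these \emph{normal camps} unless we say otherwise. In the original model, $f$ is restricted to $I$ and renormalized, and the means $y_i$ lie in $I$. The bimodal electorate assumed in Ref.~\cite{JSF} is therefore the one that the feedback produces.

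\subsection{Candidate Optimization}

Party $i$ receives the vote share $V_i(x,y)=\int p_i f\,dv$ and climbs its gradient, as in Ref.~\cite{JSF}. The coupled system is
\begin{equation}\label{eq:system}
\dot x_i=\kappa\,\nabla_{x_i}V_i(x,y),\qquad \dot y_i=x_i-y_i .
\end{equation}
The constant $\kappa>0$ is the speed of parties relative to voters.

The gradient may be undefined when $x_i$ coincides with the position of another party. At such times we require only that $x_i$ move continuously and, in the original model, that platforms stay in $I$ and do not cross. Our results hold under any such convention.

For $\delta>0$, let $\mathcal X_\delta$ be the set of \emph{separated} configurations, in which every major party is at least $\delta$ away from every other party, major or third, and $|x_i|\le1/\delta$. In statements about small $\sigma$, all parameters except $\sigma$ and $\kappa$ are held fixed. Proofs are given in the appendices.

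\section{Results}

\subsection{Party Motion with Narrow Camps}

The results of this subsection and the next hold in both models, unless stated otherwise. Define
\begin{equation}\label{eq:force}
F_i(x)=\nabla w_T(x_i)+\sum_{j\ne i}q_{ij}\nabla K(x_i-x_j),\qquad q_{ij}=1+\frac{d\,\pi_j}{P\,\pi_i}.
\end{equation}
In the original model, add the term $Q\sgn(x_{3-i}-x_i)$ to $F_i$. Every term of $F_i$ points toward a competitor. We write $\overline W_i(x)=W_i(x_i)$ and $m_P=\mathbb E|Z|^P$.

\begin{lemma}\label{lem:force}
Write $y_j=x_j-\sigma^2s_j$, and fix $\delta,s_0>0$. As $\sigma\to0$,
\begin{equation}\label{eq:G}
G_i(x,s):=\frac{d}{\pi_iPm_P\sigma^P}\,\nabla_{x_i}V_i\ \longrightarrow\ F_i(x)-\overline W_i(x)\,s_i ,
\end{equation}
together with the first derivatives in $(x,s)$, uniformly for $x\in\mathcal X_\delta$ and $\max_j|s_j|\le s_0$.
\end{lemma}

A party with a narrow camp loses few of its supporters, but it loses slightly more on the side that faces a competitor. It also wins a few votes from rival camps. These two effects give the two summands of $q_{ij}$, and they lead the party to stand off the center of its camp by a distance of order $\sigma^2$. With static voters nothing more happens. With feedback, the camp recenters on the new platform and the party must move again.

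To describe the accumulated motion, let
\begin{equation}
\theta=\frac{d\,\sigma^{2-P}}{\kappa Pm_P},\qquad T=\frac{1+\theta}{\sigma^2},\qquad \omega=\frac{\theta}{1+\theta},\qquad M_i(x)=(1-\omega)\overline W_i(x)+\frac{\omega}{\pi_i},
\end{equation}
and consider, in the slow time $\tau=t/T$, the equation
\begin{equation}\label{eq:limit}
M_i(X)\,\frac{dX_i}{d\tau}=F_i(X).
\end{equation}

\begin{theorem}\label{th:motion}
Fix $\delta,\tau_0>0$. Let $X$ solve \eqref{eq:limit} and stay in $\mathcal X_\delta$ for $0\le\tau\le\tau_0$. Then the solution of \eqref{eq:system} with $x(0)=y(0)=X(0)$ satisfies
\[
\max_{0\le\tau\le\tau_0}\big(|x(T\tau)-X(\tau)|+|y(T\tau)-X(\tau)|\big)\to0\qquad\text{as }\sigma\to0,
\]
uniformly in $\kappa>0$ and in $X$.
\end{theorem}

Parties thus move like attracting bodies in a viscous medium. Whether parties or voters adjust faster affects the clock $T$ and the friction $M_i$, but not the forces.

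\subsection{Stability and the Number of Issues}

A steady state of \eqref{eq:system} has $x=y$ and $\nabla_{x_i}V_i=0$ for all $i$. If $y$ is held fixed, Lemma~\ref{lem:force} shows that the Jacobian of $G$ with respect to $x$ is $-\sigma^{-2}(\operatorname{diag}(\overline W_i)+o(1))$. So for small $\sigma$ every steady state in $\mathcal X_\delta$ is a strict local Nash equilibrium, and it is stable against a frozen electorate. Our main result is that feedback reverses this verdict, up to an exact critical dimension.

\begin{theorem}\label{th:earnshaw}
(a) Suppose $d\le R+2$. For every $\delta>0$ there are $c,\sigma_0>0$ such that, for all $\sigma<\sigma_0$ and all $\kappa>0$, every steady state of \eqref{eq:system} in $\mathcal X_\delta$ is unstable. Its linearization has an eigenvalue with real part at least $c/T$.

(b) Suppose $d>R+2$ in the general model. Choose any $n$ distinct points on a diameter of the open unit ball, and any $\varepsilon>0$. There is a finite set of third parties on the unit sphere, with suitable strengths, such that for all small $\sigma$ the system \eqref{eq:system} has a steady state within $\varepsilon$ of the chosen points that is asymptotically stable for every $\kappa>0$.
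\end{theorem}

Part (a) places no restriction on the number, location, or strength of the third parties. In particular, no arrangement of centrists can stabilize a separated party system. For the value $R=1$ used in Ref.~\cite{JSF}, such systems are unstable with one, two, or three issues, and they can be stable with four or more.

Instability of steady states would still allow separated parties to cycle. In three broad cases this does not happen from typical starting positions.

\begin{theorem}\label{th:collapse}
Suppose $d\le R+2$, and suppose that $d=1$, or $n=2$, or all camps have the same size. For all $\delta,\eta>0$ there are $\tau_0,\sigma_0>0$ with the following property. For every $\sigma<\sigma_0$ and $\kappa>0$, and for all starting points $x(0)=y(0)\in\mathcal X_\delta$ outside a set of Lebesgue measure less than $\eta$, some major party comes closer than $\delta$ to another party, major or third, by time $\tau_0T$.
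\end{theorem}

\subsection{Long-Run Positions and the Tipping Point}

In the original model we can follow a symmetric electorate for all time. Take $\pi_1=\pi_2=\frac12$. We call a solution \emph{symmetric} if $x_1=-x_2\le0$, the two camps are mirror images, and $y_2(0)\in[0,\frac12]$. The initial distribution of camp 2 is otherwise arbitrary. Following Ref.~\cite{JSF}, let $\alpha=y_2-y_1$ be the population split. Let $\beta=x_2-x_1$ be the party split, and define
\begin{equation}
D(\alpha)=\frac{\partial V_2}{\partial x_2}\quad\text{at}\quad x=y=(-\alpha/2,\alpha/2),\qquad 0<\alpha<1,
\end{equation}
with normal camps. This is the gain from stepping outward for a party that stands at the center of its camp. At a zero of $D$, the parties have no incentive to leave the camp centers. This is the condition for the ``second phase change'' of Ref.~\cite{JSF}. The next result does not require narrow camps.

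\begin{theorem}\label{th:converge}
Let $\sigma,\kappa>0$ be arbitrary. Along every symmetric solution, $\alpha$ and $\beta$ converge to a common limit $\alpha_\infty$, which is $0$, $1$, or a zero of $D$. Suppose further that the camps are normal. If $\alpha(0)$ and $\beta(0)$ lie in the same component of $\{D>0\}$, then $\alpha_\infty$ is its upper endpoint. If they lie in the same component of $\{D<0\}$, then $\alpha_\infty$ is its lower endpoint.
\end{theorem}

For narrow camps we can locate the zeros of $D$. At a symmetric configuration, the force $F_2$ equals
\begin{equation}\label{eq:threshold}
D_0(\alpha)=R\,2^{R+1}\left[\frac1{(1-\alpha)^{R+1}}-\frac1{(1+\alpha)^{R+1}}-\frac{\mu}{\alpha^{R+1}}\right]-Q-\frac{P+1}{\alpha^{P+1}} .
\end{equation}
This function has positive derivative and runs from $-\infty$ to $+\infty$ on $(0,1)$. Let $\alpha^*$ be its unique zero.

\begin{theorem}\label{th:tipping}
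There are constants $L,\sigma_0>0$, and thresholds $\alpha_\sigma$ with $\alpha_\sigma\to\alpha^*$ as $\sigma\to0$, such that the following hold for all $\sigma<\sigma_0$ and all $\kappa>0$.

(a) Every symmetric solution ends in consensus ($\alpha_\infty<L\sigma$), at the tipping point ($\alpha_\infty=\alpha_\sigma$), or in runaway ($\alpha_\infty>1-L\sigma$). If $\mu=0$, the bound for consensus improves to $o(\sigma)$.

(b) A symmetric solution with normal camps ends in consensus if $\alpha(0),\beta(0)<\alpha_\sigma$, and in runaway if $\alpha(0),\beta(0)>\alpha_\sigma$.

(c) Consider the states in which $x_1,y_1$ are within $L\sigma$ of the left extremist and $x_2,y_2$ are within $L\sigma$ of the right extremist. No solution with normal camps, symmetric or not, ever leaves this set.
\end{theorem}

For the main parameters of Ref.~\cite{JSF}, namely $P=2$, $Q=30$, and $R=1$, Eq.~\eqref{eq:threshold} gives $\alpha^*\approx0.69$. Without abstention it gives $\alpha^*\approx0.55$. In general $\alpha^*$ increases with $Q$, so abstention from indifference protects against runaway. The threshold also increases with $\mu$, and a centrist as strong as either extremist moves it from $0.69$ to $0.71$. A centrist of fixed strength can therefore prevent some runaways, but for sufficiently narrow camps it cannot reverse a completed one.

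As $P=R\to\infty$ with $\mu=0$, we obtain $\alpha^*\to\frac13$. This agrees with the small-$\sigma$ value of the second phase change computed in Ref.~\cite{JSF} for deterministic voters. With any $\mu>0$ the limit is $\frac12$.

\section{Discussion}

Static spatial models present party divergence as an equilibrium. Our results show that this reading can depend entirely on the voters standing still. When cohesive camps follow their parties, a party that guards its exposed flank also leads its supporters toward that flank. With few issues, the resulting attractions cannot be balanced stably. In the symmetric two-party case, every outcome except the tipping point itself lies close to the median or close to the extremes.

The number of issues matters because an attracting competitor destabilizes the direction toward itself but stabilizes the $d-1$ transverse directions. The transverse effect can prevail only when $d>R+2$. This suggests one mechanism by which the alignment of formerly independent issues \cite{DellaPosta} could undermine moderate parties.

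Our conclusions have limits. They use the inverse-power voting rule and fixed camp membership, and all but Theorem~\ref{th:converge} require narrow camps, with no explicit bound on $\sigma_0$. The vote gradients that drive the motion are of order $\sigma^P$, so a substantial group of independents who follow no party could outweigh them. Without symmetry we follow the parties only to their first close approach, apart from Theorem~\ref{th:tipping}(c). We have not proved that consensus at the median withstands asymmetric perturbations. Nor have we excluded stable cycles among three or more unequal camps in two or more dimensions. A natural next question is how many independent voters are needed to restore stability.

\appendix

\section{Proofs for Separated Parties}

Below, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{The Vote Gradient: Proof of Lemma~\ref{lem:force}}

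We begin with the general model. Differentiating \eqref{eq:choice} gives
\begin{equation}\label{eq:gamma}
\nabla_{x_i}V_i=\int\gamma_i f\,dv,\qquad \gamma_i(v)=P\,p_i(1-p_i)\,\frac{v-x_i}{|v-x_i|^2}.
\end{equation}
Near $x_i$ we have $\gamma_i=O(|v-x_i|^{P-1})$, which is integrable. The differentiation is justified by Fubini's theorem and the continuity of the resulting integral, which we now verify.

Let $\chi$ be a smooth radial cutoff that equals $1$ on $|u|\le\delta/4$ and is supported in $|u|<\delta/2$. Split the integral into $n$ pieces with weights $\chi(v-x_l)$ and a remainder. In the $l$th piece substitute $v=x_l+u$. We have
\begin{equation}\label{eq:local}
\gamma_i(x_i+u)=\frac{P|u|^{P-2}u\;W_i(x_i+u)}{\big(1+|u|^PW_i(x_i+u)\big)^2},\qquad
p_i(x_l+u)=\frac{|u|^PK(x_l+u-x_i)}{1+|u|^PW_l(x_l+u)}\quad(l\ne i).
\end{equation}
For fixed $u$ these expressions are smooth in $x$, with derivatives $O(|u|^{P-1})$. In the remainder, $\gamma_i$ and its $x$-derivatives are bounded, because the derivatives of $\log K$ are bounded away from the origin. Hence $\nabla_{x_i}V_i$ is smooth in $(x,y)$ for every $\sigma$.

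Camp $j$ contributes $O(e^{-c/\sigma^2})$ in $C^1$ to every piece except the $j$th. In the $j$th piece its density is
\[
\phi_\sigma(u+\sigma^2s_j)=\phi_\sigma(u)\,e^{-s_j\cdot u}\,e^{-\sigma^2|s_j|^2/2},
\]
and the last factor tends to $1$ in $C^1$.

For $j=i$, apart from that factor, the integrand is $P|u|^{P-2}u\,\chi(u)\phi_\sigma(u)H(u,|u|^P)$, where
\[
H(u,\lambda)=\frac{W_i(x_i+u)\,e^{-s_i\cdot u}}{(1+\lambda W_i(x_i+u))^2}
\]
is smooth in $(u,\lambda,x,s)$ for $\lambda\ge0$. The prefactor is odd in $u$, so we may replace $H$ by
\[
\tfrac12\big[H(u,|u|^P)-H(-u,|u|^P)\big]=u\cdot\big(\nabla W_i(x_i)-\overline W_is_i\big)+O\big(|u|^2+|u|^{1+P}\big).
\]
The same error bound holds after one derivative in $(x,s)$. Since $\int|u|^{P-2}uu^{\mathsf T}\phi_\sigma\,du$ is $m_P\sigma^P/d$ times the identity, camp $i$ contributes
\[
\pi_i\,\frac{Pm_P\sigma^P}{d}\,\big[\nabla W_i(x_i)-\overline W_is_i+o(1)\big].
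\]
For $j\ne i$, Eqs.~\eqref{eq:gamma} and \eqref{eq:local} give $\gamma_i(x_j+u)e^{-s_j\cdot u}=|u|^P[\nabla K(x_i-x_j)+O(|u|+|u|^P)]$, again in $C^1$. So camp $j$ contributes $\pi_jm_P\sigma^P[\nabla K(x_i-x_j)+o(1)]$. Adding the contributions proves \eqref{eq:G}.

The original model needs three modifications. First, with $e_l=\sgn(x_{3-l}-x_l)$ and $|u|<\delta/2$,
\[
w_A(x_l+u)=Q\big(1-|x_1-x_2|+|u|+e_lu\big).
\]
We treat $|u|$, like $|u|^P$, as an extra argument of $H$ that is unchanged by $u\mapsto-u$. The computation is then the same, and the term $Qe_iu$ adds $Qe_i$ to $F_i$.

Second, $\gamma_i$ gains the term $-K(v-x_i)\,\partial_{x_i}w_A/(K(v-x_i)+W_i)^2$. In the $i$th piece this equals $Q\sgn(u)|u|^P/(1+|u|^PW_i)^2$, and it contributes $O(\sigma^{P+1})$ by the same symmetrization. In the other party's piece it is $O(|u|^{2P})$. In the remainder it jumps at the midpoint of the platforms, so differentiation produces a multiple of the value of $f$ there, which is exponentially small.

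Third, restricting $f$ to $I$ and renormalizing changes only exponentially small terms. \qed

\subsection{The Law of Motion: Proof of Theorem~\ref{th:motion}}

In the variables $(x,s)$, the system \eqref{eq:system} reads
\begin{equation}\label{eq:xs}
\dot x_i=\frac{\sigma^2\pi_i}{\theta}\,G_i,\qquad \dot s_i=\frac{\pi_i}{\theta}\,G_i-s_i .
\end{equation}
We argue up to the first time at which $x$ leaves $\mathcal X_{\delta/2}$. On that set, $M_i$ is bounded above and below uniformly in $\omega\in[0,1]$. Let $s_0$ be an upper bound there for $(|F_i|+1)/M_i$, over all $i$ and $\omega$. By Lemma~\ref{lem:force}, while $\max_j|s_j|\le s_0$,
\[
\dot s_i=\frac{\pi_i}{\theta}\big[F_i+o(1)-(1+\theta)M_is_i\big].
\]
For small $\sigma$, $|s_i|$ is thus decreasing whenever it equals $s_0/(1+\theta)$. Since $s(0)=0$, we get $(1+\theta)|s_i|\le s_0$ throughout.

Let a prime denote $d/d\tau$. Then $y_i'=(1+\theta)s_i$ is bounded, $x_i'=\pi_iG_i/\omega$, and $x-y=O(\sigma^2)$. Therefore
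\begin{equation}\label{eq:combo}
\frac{\omega}{\pi_i}\,x_i'+(1-\omega)\overline W_i(y)\,y_i'=G_i+\overline W_i(y)s_i=F_i(y)+o(1).
\end{equation}
Put $\lambda_i=\omega/(\pi_iM_i)$ and $\zeta_i=y_i+\lambda_i(y)(x_i-y_i)$. The functions $\lambda_i$ and their derivatives are uniformly bounded, so $\zeta_i'=\lambda_ix_i'+(1-\lambda_i)y_i'+O(\sigma^2)$. Dividing \eqref{eq:combo} by $M_i(y)$ gives
\[
\zeta_i'=F_i(\zeta)/M_i(\zeta)+o(1),\qquad \zeta(0)=X(0),
\]
uniformly in $\theta$. Gronwall's inequality yields $\zeta-X=o(1)$ for $\tau\le\tau_0$. Both $x$ and $y$ are within $O(\sigma^2)$ of $\zeta$. In particular, $x$ does not leave $\mathcal X_{\delta/2}$ before $\tau_0$. \qed

\subsection{The Critical Dimension: Proof of Theorem~\ref{th:earnshaw}}

Let $\Pi$, $\overline W$, and $M$ be the diagonal $nd\times nd$ matrices that multiply the $i$th block by $\pi_i$, $\overline W_i$, and $M_i$. Let $F'$ be the Jacobian of $F$.

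\begin{lemma}\label{lem:trace}
If $d\le R+2$, then at every separated configuration and for every $\omega\in[0,1]$, the matrix $N=M^{-1}F'$ has an eigenvalue with positive real part.
\end{lemma}

\begin{proof}
The $d\times d$ blocks of $N$ are the symmetric matrices
\[
N_{ii}=M_i^{-1}\Big[\nabla^2w_T(x_i)+\sum_{j\ne i}q_{ij}\nabla^2K(x_i-x_j)\Big],\qquad N_{ij}=-M_i^{-1}q_{ij}\nabla^2K(x_i-x_j),
\]
where $\nabla^2$ is the Hessian. We have $\Delta|v|^{-R}=R(R+2-d)|v|^{-R-2}\ge0$, and likewise with $P$ in place of $R$. So $\tr N\ge0$. For $i\ne j$, the blocks $N_{ij}$ and $N_{ji}$ are positive multiples of the same nonzero symmetric matrix. So $\tr N^2=\sum_{i,j}\tr(N_{ij}N_{ji})>0$. If no eigenvalue had positive real part, then $\tr N\ge0$ would force all of them onto the imaginary axis. This would give $\tr N^2\le0$.
\end{proof}

At a steady state, let $A=\partial_xG$ and $B=-\partial_sG$. Linearize \eqref{eq:xs}, and seek an eigenvalue $\nu/T\ne-1$ whose eigenvector has $x$-component $\xi$. Its $s$-component must be $(1-\omega)\nu\xi/(1+\nu/T)$. Hence $\nu/T$ is an eigenvalue exactly when there is a $\xi\ne0$ with
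\begin{equation}\label{eq:eigen}
A\xi=\omega\nu\,\Pi^{-1}\xi+\frac{(1-\omega)\nu}{1+\nu/T}\,B\xi .
\end{equation}

\emph{Part (a).} If the claim fails, there is a sequence of steady states in $\mathcal X_\delta$, with $\sigma\to0$, along which all solutions of \eqref{eq:eigen} have $\operatorname{Re}\nu\le o(1)$. Pass to a subsequence along which $x$ and $\omega$ converge. Then $T\to\infty$, and Lemma~\ref{lem:force} gives $A\to F'$ and $B\to\overline W$. The determinant of the linear system \eqref{eq:eigen} therefore converges locally uniformly in $\nu$ to $\det(F'-\nu M)$. By Lemma~\ref{lem:trace}, this polynomial has a root with positive real part. By Hurwitz's theorem, that root is a limit of solutions of \eqref{eq:eigen}, which is a contradiction.

\emph{Part (b).} Let the chosen points be $t_1e,\dots,t_ne$, where $e$ is a unit vector and $|t_i|<1$. We first construct third parties whose potential has a nondegenerate local maximum near each point. We use the Gegenbauer polynomials $C_k$ of index $R/2$ (Ref.~\cite{Szego}, Sec.~4.7). They are orthogonal on $[-1,1]$ for the weight $(1-u^2)^{(R-1)/2}$, and
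\[
(1-2tu+t^2)^{-R/2}=\sum_{k\ge0}C_k(u)\,t^k
\]
uniformly in $u\in[-1,1]$ for each $|t|<1$. Write $U(t)=-\prod_i(t-t_i)^2=\sum_kU_kt^k$. Let $\rho_\eta$ be the measure on the unit sphere that is invariant under orthogonal maps fixing $e$, and under which $u=z\cdot e$ has density
\[
\Big(1+\eta\sum_kU_k\frac{C_k(u)}{\|C_k\|^2}\Big)(1-u^2)^{(R-1)/2}.
\]
This is positive for small $\eta>0$. Let $w_\eta(v)=\int|v-z|^{-R}\,d\rho_\eta(z)$. Orthogonality gives $w_\eta(te)=\text{const}+\eta U(t)$.

By symmetry, $\nabla w_\eta$ vanishes at $t_ie$. The Hessian there has the axial eigenvalue $\eta U''(t_i)<0$ and $d-1$ equal transverse eigenvalues. The sum of the transverse eigenvalues is $\Delta w_\eta-\eta U''(t_i)$. As $\eta\to0$ this tends to $\Delta w_0(t_ie)$, which is negative because $d>R+2$. For small $\eta$, each $t_ie$ is therefore a nondegenerate maximum.

Approximate $\rho_\eta$ weakly by a positive measure with finitely many atoms. The potentials converge in $C^2$ on compact subsets of the open ball, so the maxima persist nearby. Take the atoms as third parties and multiply their strengths by $\Lambda$. As $\Lambda\to\infty$, the terms of $F/\Lambda$ that involve $K$ vanish in $C^1$ near these maxima. For large $\Lambda$, then, $F$ has a nearby zero at which $F'$ has negative definite symmetric part. Fix such a $\Lambda$. By Lemma~\ref{lem:force}, for small $\sigma$ the map $G(\cdot,0)$ has a nearby zero, at which $\operatorname{Re}\xi^*A\xi\le-c|\xi|^2$ and $B=\overline W+o(1)$. This is a steady state for every $\kappa$.

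Suppose that \eqref{eq:eigen} holds there with $|\xi|=1$ and $\operatorname{Re}\nu\ge0$. The numbers $a=\omega\nu$ and $b=(1-\omega)\nu/(1+\nu/T)$ lie in the same closed quadrant of the right half-plane, and
\[
\xi^*A\xi=a\,\xi^*\Pi^{-1}\xi+b\,\xi^*\overline W\xi+o(1)\,b .
\]
The first two terms on the right have a sum of modulus at least $|b|\,\xi^*\overline W\xi$. So $b$ is bounded, uniformly in $\kappa$. The right side then has real part at least $-o(1)$, while the left side has real part at most $-c$. This is impossible for small $\sigma$, so all eigenvalues have negative real part. \qed

\subsection{Loss of Separation: Proof of Theorem~\ref{th:collapse}}

Fix $\omega\in[0,1]$. Forward orbits of \eqref{eq:limit} are bounded. This is automatic in the original model. In the general model, a party of largest norm has $F_i\cdot X_i<0$ whenever $|X_i|\ge\max_k|z_k|$. Call an orbit \emph{persistent} if it stays in some $\mathcal X_{\delta'}$ forever. Along any other orbit, the smallest distance from a major party to another party becomes arbitrarily small. We first show that persistent orbits converge.

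Suppose that $n=2$ or that the camps are equal, in the general model. Then $q_{ij}=q_i$ does not depend on $j$, and
\[
F_i=q_i\nabla_{x_i}\Phi,\qquad \Phi=\sum_i\frac{w_T(x_i)}{q_i}+\sum_{i<j}K(x_i-x_j).
\]
So \eqref{eq:limit} is the gradient flow of a real analytic function in a smooth metric. By the \L{}ojasiewicz theorem, every orbit of such a flow that stays in a compact set converges to a single equilibrium \cite{Absil}.

Suppose instead that $d=1$, in either model. The limit set of a persistent orbit is compact and invariant. Let $\overline x_i$ and $\underline x_i$ be the largest and smallest values of the $i$th coordinate on it. By invariance, $F_i=0$ at the points of the limit set where these values are attained. If there are no third parties this is impossible, since the leftmost party has $F_i>0$.

If there are third parties, consider the convex set of configurations in which all parties appear in the same order as on the orbit. It contains $\overline x$ and $\underline x$, and on it
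\[
\frac{\partial F_i}{\partial x_j}<0\quad(j\ne i),\qquad \sum_j\frac{\partial F_i}{\partial x_j}=w_T''(x_i)>0 .
\]
The first inequality gives $F_i(\overline x)\le0\le F_i(\underline x)$ for all $i$. Choose $i$ to maximize $\overline x_i-\underline x_i$. If this maximum were positive, integrating the two inequalities along the segment from $\underline x$ to $\overline x$ would give $F_i(\overline x)>F_i(\underline x)$. Hence $\overline x=\underline x$, and the orbit converges.

We next use a standard argument for the avoidance of unstable equilibria \cite{Lee}. The linearization of \eqref{eq:limit} at an equilibrium is $N$, which has an eigenvalue with positive real part by Lemma~\ref{lem:trace}. By the center-stable manifold theorem (Ref.~\cite{Shub}, Theorem~III.7), the equilibrium has a neighborhood such that all points whose forward orbits remain in it lie in a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover the equilibria. Every persistent orbit lies in one of the corresponding submanifolds at some integer time. The flow maps are local diffeomorphisms, so the starting points of persistent orbits form a null set.

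Now suppose that the theorem fails for some $\delta$ and $\eta$. Then there are $\sigma_k\to0$, $\tau_k\to\infty$, and $\kappa_k$ such that the set $E_k\subset\mathcal X_\delta$ of starting points that keep distance $\delta$ up to time $\tau_kT$ has measure at least $\eta$. We may assume that $\omega_k\to\omega$. For almost every starting point, the orbit of \eqref{eq:limit} with this $\omega$ brings two parties closer than $\delta$ at some finite time. By continuous dependence on $\omega$ and Theorem~\ref{th:motion}, such a point lies outside $E_k$ for all large $k$. Dominated convergence shows that the measure of $E_k$ tends to zero, which is a contradiction. \qed

\section{Proofs for the Original Two-Party Model}

\subsection{Convergence: Proof of Theorem~\ref{th:converge}}

Write $h=x_2=\beta/2$ and $a=y_2=\alpha/2$. Both stay in $[0,\frac12]$. Let $\gamma=\partial p_2/\partial x_2$. For $0<h<\frac12$ and an even density $f$, the vote gradient is $\int_0^{1/2}\Gamma f\,dv$, where $\Gamma(v)=\gamma(v)+\gamma(-v)$. For $v>0$, put $K_1=|v-h|^{-P}$, $K_2=(v+h)^{-P}$, $w=w_T(v)+w_A(v)$, and $S=K_1+K_2+w$. Direct differentiation gives
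\begin{equation}\label{eq:fold}
\gamma(v)=\frac{K_1}{S^2}\left[\frac{P(K_2+w)}{v-h}+Q\sgn(v-h)\right],\qquad
\gamma(-v)=\frac{K_2}{S^2}\left[Q-\frac{P(K_1+w)}{v+h}\right].
\end{equation}
Since $K_1>K_2$, the sum $\Gamma(v)$ is negative for $v<h$ and positive for $v>h$.

We combine this single sign change with a likelihood-ratio argument \cite{Karlin}. Normal camps have density $f_a(v)\propto\phi_\sigma(v)\cosh(av/\sigma^2)$. Let $\mathcal G(h,a)=\int_0^{1/2}\Gamma f_a\,dv$, so that $\mathcal G(h,h)=D(2h)$. For $a>0$,
\[
\sigma^2\,\frac{\partial}{\partial a}\log\frac{f_a(v)}{f_a(h)}=v\tanh\frac{av}{\sigma^2}-h\tanh\frac{ah}{\sigma^2}
\]
has the sign of $v-h$. Consequently,
\begin{equation}\label{eq:mono}
a\mapsto\mathcal G(h,a)/f_a(h)\quad\text{is strictly increasing on }[0,\tfrac12].
\end{equation}

By \eqref{eq:ou}, for $t\ge1$ the actual density differs from $f_{a(t)}$ by $O(e^{-t})$, uniformly on $I$. Thus
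\begin{equation}\label{eq:planar}
\dot h=\kappa\,\mathcal G(h,a)+O(e^{-t}),\qquad \dot a=h-a .
\end{equation}
The error is uniform for $h$ in compact subsets of $(0,\frac12)$, and it vanishes at all times for normal camps.

As for planar cooperative systems \cite{Hirsch}, this yields barriers. Suppose that $D(2h)\le0$ for all $h$ in an interval $[h_1,h_2]\subset(0,\frac12)$. While $\max(h,a)$ lies in this interval, its upper right derivative is at most $Ce^{-t}$, with $C=0$ for normal camps. Indeed, if $h\ge a$ then $\mathcal G(h,a)\le0$ by \eqref{eq:mono}, and if $a\ge h$ then $\dot a\le0$. Similarly, if $D(2h)\ge0$ on the interval, then $\min(h,a)$ has lower right derivative at least $-Ce^{-t}$ while it lies there.

Suppose that $\liminf a<\limsup a$. By continuity of $D$, there are $h_1<h_2$ strictly between these limits such that $D(2h)$ has one weak sign on $[h_1,h_2]$. Say it is nonpositive. At arbitrarily late times $a$ reaches $h_1$ from above. At such a time $\dot a\le0$, so $\max(h,a)=h_1$. If the time is late enough, the barrier prevents $a$ from ever reaching $h_2$ again, which is a contradiction. The nonnegative case is symmetric. Hence $a$ converges to some $\ell$.

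Since $\int_t^{t+1}(h-a)\to0$, the function $h$ comes arbitrarily close to $\ell$ at arbitrarily late times. If $h$ did not converge to $\ell$, it would cross some compact interval in $(0,\frac12)\setminus\{\ell\}$ infinitely often. Its speed there is bounded, so each late crossing would change $a$ by at least a fixed amount. This is impossible, so $h\to\ell$. If $0<\ell<\frac12$, then \eqref{eq:planar} forces $D(2\ell)=0$.

Finally, let the camps be normal, and let $h(0)$ and $a(0)$ lie in a maximal interval $(h_-,h_+)$ on which $D(2h)>0$. By the barrier, $\min(h,a)$ never falls below its initial value. If $h_+<\frac12$, then $D(2h_+)=0$. At a first time with $h=h_+$ we would have $a<h_+$, and so $\dot h<0$ by \eqref{eq:mono}, which is impossible. Thus $\ell\in(h_-,h_+]$, and so $\ell=h_+$. The case $D<0$ is symmetric. \qed

\subsection{The Tipping Point: Proof of Theorem~\ref{th:tipping}}

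By Lemma~\ref{lem:force}, $2D/(Pm_P\sigma^P)\to D_0$ in $C^1$ on compact subsets of $(0,1)$. On any fixed compact interval around $\alpha^*$, $D$ therefore has exactly one zero $\alpha_\sigma$ for small $\sigma$. It changes from negative to positive there, and $\alpha_\sigma\to\alpha^*$. It remains to find the sign of $D$ near the two ends.

\emph{A reflection estimate.} We do not assume symmetry here. For $v=x_2+u$ to the right of the midpoint of the platforms,
\begin{equation}\label{eq:psi}
\gamma(v)=\sgn(u)\,\psi_{|u|}\big(W_2(v)\big),\qquad \psi_u(W)=\frac{Pu^{P-1}W+Qu^P}{(1+u^PW)^2}.
\end{equation}
Also $|\gamma|\le P/|u|+Q$ on all of $I$, since $K\ge1$ there. The derivative
\[
\psi_u'(W)=\frac{Pu^{P-1}(1-u^PW)-2Qu^{2P}}{(1+u^PW)^3}
\]
is at least $cu^{P-1}$ when $u$ is small and $u^PW\le\frac12$. Suppose that for $|u|\le\rho/2$ the formula \eqref{eq:psi} applies, $W_2\le C\rho^{-P}$, and $\pm W_2'\ge\Lambda>0$ almost everywhere. Then there is a small constant $c_0$ such that
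\begin{equation}\label{eq:reflect}
\pm\big[\gamma(x_2+u)+\gamma(x_2-u)\big]\ge c\Lambda u^P\qquad\text{for }0<u\le c_0\rho .
\end{equation}

\emph{Near the extremists.} Let $x_1,y_1\le-\frac14$ and $x_2=\frac12-\rho$, with $L_0\sigma\le\rho\le\rho_0$. Here $\rho_0\le\frac18$ is a small constant and $L_0$ is a large one. For $|u|\le\rho/2$ we have $W_2\le C\rho^{-R}\le C\rho^{-P}$ and $W_2'\ge c\rho^{-R-1}$. So \eqref{eq:reflect} holds with the plus sign.

For $u>c_0\rho$ we have $\gamma\ge0$. For $u<-c_0\rho$ we have $|\gamma|\le C|u|^P\rho^{-R-1}$. This follows from \eqref{eq:psi} when $v\ge\frac14$, and from the bound $P/|u|+Q$ otherwise. Hence
\begin{equation}\label{eq:own}
\int_I\gamma(v)\,\phi_\sigma(v-x_2)\,dv\ge\frac{\sigma^P}{\rho^{R+1}}\Big(c\,\mathbb E\big[|Z|^P;|Z|\le c_0L_0\big]-C\,\mathbb E\big[|Z|^P;|Z|>c_0L_0\big]\Big)\ge\frac{c\,\sigma^P}{\rho^{R+1}}
\end{equation}
for large $L_0$.

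Next we bound the contribution of camp 1. For $v\le\frac14$ we have $|\gamma|\le Cp_2\le C|v-x_1|^P$. For $v\ge\frac14$, the negative part of $\gamma$ is at most $C|u|^{P-1}\rho^{-R}$, and the density of camp 1 is exponentially small. Therefore
\begin{equation}\label{eq:rival}
\int_I\gamma(v)\,\phi_\sigma(v-y_1)\,dv\ge-C\big(\sigma+|x_1-y_1|\big)^P .
\end{equation}
If $\rho_0$ is small enough, \eqref{eq:own} and \eqref{eq:rival} show that $D(2h)>0$ for $L_0\sigma\le\frac12-h\le\rho_0$.

\emph{Near the median.} Let $J(h)=\int_0^{1/2}\Gamma(v)\phi_\sigma(v-h)\,dv$. Up to a positive factor, $D(2h)$ equals
\[
\int_0^{1/2}\Gamma(v)\,\phi_\sigma(v-h)\big(1+e^{-2hv/\sigma^2}\big)\,dv\le\big(1+e^{-2h^2/\sigma^2}\big)J(h),
\]
because $\Gamma$ has the sign of $v-h$. So it suffices to show that $J<0$.

Let $L_0\sigma\le h\le\rho_0$ and $v=h+u$. For $|u|\le h/2$ we have $W_2\le Ch^{-P}$ and $W_2'\le-ch^{-P-1}$. So \eqref{eq:reflect} holds with $\rho=h$ and the minus sign. In the same range $\gamma(-v)\le0$, by \eqref{eq:fold}. For $|u|>c_0h$ we have $|\Gamma|\le C/h\le C|u|^Ph^{-P-1}$. As in \eqref{eq:own}, it follows that $J(h)<0$ when $L_0$ is large.

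When $\mu=0$ we can go closer to the median. Let $\sigma\to0$ with $h/\sigma\to\lambda\in(0,\infty)$. By \eqref{eq:fold}, for $r>0$ with $r\ne1$,
\[
h\,\Gamma(hr)\to\Gamma_0(r)=\frac{2P}{r^2-1}\cdot\frac{|r^2-1|^P}{\big(|r-1|^P+(r+1)^P\big)^2}.
\]
The left side is bounded in absolute value by $C(1+|r-1|^{P-1})$, and the limit satisfies $r^{-2}\Gamma_0(1/r)=-\Gamma_0(r)$. By dominated convergence,
\[
\sigma J(h)\to\int_0^\infty\Gamma_0(r)\,\phi_1\big(\lambda(r-1)\big)\,dr
=\int_0^1\Gamma_0(r)\Big[\phi_1\big(\lambda(1-r)\big)-\phi_1\big(\lambda(1-r)/r\big)\Big]dr<0 .
\]
By compactness, for every $\varepsilon>0$ and all small $\sigma$, we have $D(2h)<0$ for $\varepsilon\sigma\le h\le L_0\sigma$.

\emph{Conclusion.} Set $L=2L_0$. For small $\sigma$, we have shown that $D<0$ on $[L\sigma,\alpha_\sigma)$ and $D>0$ on $(\alpha_\sigma,1-L\sigma]$. When $\mu=0$, every zero of $D$ below $\alpha_\sigma$ is $o(\sigma)$. Part (a) now follows from Theorem~\ref{th:converge}.

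For part (b), suppose that $\alpha(0),\beta(0)<\alpha_\sigma$. The barrier keeps $\max(\alpha,\beta)$ at or below $\max(L\sigma,\alpha(0),\beta(0))$, which is less than $\alpha_\sigma$. By part (a), only consensus is possible. The other case is symmetric.

For part (c), each $y_i$ is a weighted average of its initial value and the past values of $x_i$. By reflection, it therefore suffices to show that $\dot x_2>0$ at states of the given set with $x_2=\frac12-L\sigma$. At such a state, $y_2=x_2+\ell$ with $0\le\ell\le L\sigma$, and
\[
\phi_\sigma(v-y_2)=e^{-\ell^2/2\sigma^2}\,e^{\ell u/\sigma^2}\,\phi_\sigma(u).
\]
For $v\ge\frac14$, $\gamma$ has the sign of $u$, so $\gamma\,e^{\ell u/\sigma^2}\ge\gamma$. The range $v<\frac14$ contributes an exponentially small amount. By \eqref{eq:own}, camp 2 contributes at least $c\,e^{-L^2/2}\sigma^P(L\sigma)^{-R-1}$ to the gradient. By \eqref{eq:rival}, camp 1 contributes at least $-C(1+L)^P\sigma^P$. The sum is positive for small $\sigma$. \qed

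\end{document}
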